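# Maximum likelihood estimation of Poisson intensities over arbitrarily large net sieves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum likelihood estimator of the log-intensity of a Poisson process over nets with $K_n$ units and coefficients bounded by $\beta_n$. We allow sieves so large that the normalized likelihood diverges. For radial basis function nets the estimator is universally strongly consistent in $L^1$ for every sequence $K_n\to\infty$, provided that $C\log n\le\beta_n=o(n)$. The upper end of this window is necessary, and in dimension at least two so is the order of the lower end. The coefficient bound acts as a hidden complexity penalty and yields an oracle inequality which does not deteriorate as $K_n$ grows. For sigmoidal nets the two parameters exchange their roles: with an even number $K_n=o(n/\log n)$ of units, $\beta_n$ may grow arbitrarily fast.

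**Keywords:** Poisson process, intensity estimation, sieved maximum likelihood, radial basis function nets, neural nets, overfitting

## 1 Introduction

This paper is concerned with the size of the sieves which can be used for maximum likelihood (ML) estimation of a Poisson intensity. Döhler and Rüschendorf (2003, Theorem 4.1) maximize the likelihood over log-intensities which are nets with $K_n$ units and coefficients bounded by $\beta_n$. They derive consistency for suitable $K_n,\beta_n\to\infty$ from a uniform law of large numbers. The scale of the units is unrestricted, so their sieve contains spikes of height of order $K_n\beta_n$ which sit on observed points and have practically no volume. When $K_n\beta_n/n\to\infty$, the uniform law therefore fails, and the maximal log-likelihood per observation tends to infinity. We ask whether the estimator fails as well.

It need not, and the reason depends on the type of net. In $\mathbb R^k$, a radial unit contracted to a hyperplane through $k$ observed points earns $k\beta_n$ in log-likelihood, and such spikes can be piled up without limit. Every unit which is used to fit the intensity thus forgoes a gain of order $\beta_n$. If $\beta_n$ is *large* enough, this hidden penalty makes the number of units irrelevant. A sigmoidal spike takes two units, which can produce a step at the same time and at no loss. Here it is the size of $\beta_n$ that turns out to be irrelevant.

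The general theory of sieved ML-estimators rests on entropy bounds for the sieve; see Geman and Hwang (1982) and Wong and Shen (1995). Nets of unlimited width are covered when the sum of the absolute coefficients is controlled; see Sancetta (2018) for point processes and Domingo-Enrich et al. (2021) for densities. In the present notation the usual Rademacher bound requires $K_n\beta_n=o(\sqrt n)$. Yara and Terada (2026) estimate Poisson intensities by deep nets with bounded output. Modha and Masry (1996) and Krzyżak and Linder (1998) adapt the number of units by explicit penalties. We know of no earlier consistency result for these sieves in the range $K_n\beta_n/n\to\infty$.

Two further lines of work are close in spirit. The ML-estimator of a Gaussian mixing distribution regularizes itself (Polyanskiy and Wu (2020), Han, Shen, and Wu (2026)), but there the kernel has a fixed scale and cannot form spikes. Haas et al. (2023) obtain consistent interpolating regression estimators by building spikes into the kernel or the activation function. In our setting the activation function is a standard one, and the division into spikes and a regular part is made by the maximization.

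Let $\Phi_1,\ldots,\Phi_n$ be iid Poisson processes on $Q=[0,1]^k$ with intensity $\lambda=\exp\alpha_0\ge0$ and intensity measure $\mu$. We assume throughout that

$$\mu(Q)>0,\qquad \int\lambda\log^+\lambda<\infty. \tag{1.1}$$

Unspecified integrals are Lebesgue integrals over $Q$. Let $\Pi=\sum_i\Phi_i=\sum_{j=1}^M\varepsilon_{X_j}$ be the pooled process and write $\langle u,\Pi\rangle=\int u\,d\Pi$. Up to a constant, the log-likelihood is

$$L_n(\alpha)=\langle\alpha,\Pi\rangle-n\int e^\alpha .$$

A *unit* is a function $f=\psi\circ T$ with $T(x)=Ax+b$, where $A$ and $b$ are unrestricted. We consider two types.

- For *radial basis function nets*, $A\in\mathbb R^{k\times k}$ and $\psi(y)=h(|y|)$, where $h:\mathbb R_+\to[0,1]$ is nonincreasing and $h(0)=1$. We put $g=h$.
- For *neural nets*, $A\in\mathbb R^{1\times k}$ and $\psi=\sigma$ is nondecreasing with limits $0$ and $1$. We put $g(t)=\sigma(-t)+1-\sigma(t)$ for $t\ge0$.

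**Condition R)** There are $C<\infty$ and $0<\gamma\le1$ such that

1) $|\psi(y)-\psi(y')|\le C|y-y'|/(1+|y|)$ for all $y,y'$;

2) $g(\theta t)\le C\theta^{-\gamma}g(t)$ for all $t,\theta\ge1$.

This condition is in force from now on. It holds for $h(t)=e^{-t^2}$, $e^{-t}$ and $(1+t^2)^{-s}$ with $s>0$, and for Lipschitz $h$ of compact support. It also holds when $\sigma$ is the logistic, normal or Cauchy distribution function.

The sieve is that of Döhler and Rüschendorf, with the constant term written separately:

$$\mathcal F(\beta,K)=\Big\{c_0+\sum_{i=1}^Kc_if_i;\ f_i\text{ units},\ |c_i|\le\beta\text{ for }0\le i\le K\Big\}.$$

We always assume $\beta_n,K_n\to\infty$. The supremum of the likelihood need not be attained, so an *ML-estimator* is any measurable choice of $\widehat\alpha_n\in\mathcal F(\beta_n,K_n)$ with

$$L_n(\widehat\alpha_n)\ge\sup_{\mathcal F(\beta_n,K_n)}L_n-1. \tag{1.2}$$

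We call it *universally strongly consistent* if $\int|e^{\widehat\alpha_n}-\lambda|\to0$ a.s. for all $\lambda$ satisfying (1.1). It is *inconsistent* at $\lambda$ if this convergence fails even in probability.

## 2 Universal consistency for radial basis function nets of arbitrary width

We now state the results for radial nets and prove the lower bound for the maximal likelihood which they require.

**Theorem 2.1 (The window for the coefficient bound)** *For radial basis function nets there are constants $c_*,C_*>0$, depending only on $k$ and $h$, with the following properties.*

*a) If $C_*\log n\le\beta_n=o(n)$, then for every sequence $K_n\to\infty$ every ML-estimator is universally strongly consistent.*

*b) If $\limsup\beta_n/n>0$, then there is an intensity at which every ML-estimator is inconsistent, whatever the sequence $(K_n)$.*

*c) Let $k\ge2$ and $\int_0^\infty h(t)\,dt<\infty$. If $\beta_n\le c_*\log n$ infinitely often, then there is a sequence $K_n\asymp n$ for which every ML-estimator is inconsistent at $\lambda\equiv1$.*

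By a) and c), an inconsistent estimator can be made consistent by enlarging its sieve.

Denote the squared Hellinger distance and the Kullback–Leibler distance by

$$H^2(\alpha)=\int(e^{\alpha/2}-\sqrt\lambda)^2,\qquad D(\alpha)=\int\big(\lambda(\alpha_0-\alpha)-\lambda+e^\alpha\big).$$

Convergence in $H$ is equivalent to convergence of the intensities in $L^1$.

**Theorem 2.2 (Oracle inequality without a penalty)** *Let $\lambda$ be bounded and $\beta_n\ge C_*\log n$. Then every ML-estimator over radial basis function nets satisfies*

$$H^2(\widehat\alpha_n)=O_P\Big(\min_{0\le r\le K_n}\Big\{\inf_{u\in\mathcal F(\beta_n,r)}D(u)+\frac{(r+1)\beta_n}{n}\Big\}\Big).$$

Take $\beta_n=C_*\log n$. If $\alpha_0$ is a finite net, the rate is $\log n/n$, however fast $K_n$ grows. If $\alpha_0$ is a mixture of units with respect to a finite signed measure, Maurey's sampling argument (see Barron (1993)) gives $\inf D=O(1/r)$. The rate is then $(\log n/n)^{1/2}$ for all $K_n\ge\sqrt n$.

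**Lemma 2.3** *The infimum of $D$ over all radial nets is $0$. So is its infimum over all threshold nets $c_0+\sum_ic_i1\{t_i>0\}$ with affine $t_i$.*

**Proof:** By (1.1) and dominated convergence, $D((\alpha_0\vee-s)\wedge s)\to0$ as $s\to\infty$. Since $D$ is continuous under bounded a.e. convergence, its infimum over $C(Q)$ is $0$. For a continuous nonpolynomial $\varphi$, the span of the functions $\varphi(a\cdot x+b)$ is dense in $C(Q)$ (Leshno et al. (1993)). Take $\varphi=h(|\cdot|)$. These ridge functions are radial units, and they are uniform limits on $Q$ of threshold nets. □

**Lemma 2.4 (Spikes)** *For radial nets, if $M\ge k$, $0\le r\le K$ and $u\in\mathcal F(\beta,r)$, then*

$$\sup_{\mathcal F(\beta,K)}L_n\ge L_n(u)+k(K-r)\beta .$$

**Proof:** Let $t$ be a nonconstant affine function which vanishes at $k$ observed points. As $N\to\infty$, the nets $u+(K-r)\beta h(N|t|)$ converge pointwise and boundedly to $u+(K-r)\beta1\{t=0\}$. □

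## 3 A uniform upper bound for the likelihood

We show that the spikes of Lemma 2.4 account for essentially all of the overfitting. To this end we move the observed points slightly. This destroys the spikes, and what each unit loses can be bounded exactly.

Up to Proposition 3.5 both types of nets are treated together. The letter $C$ denotes constants depending only on $k$ and $\psi$. *Eventually* means a.s. for all large $n$, where the threshold may depend on $\lambda$ and on the sample, but not on $\beta$, $K$ or the net. Put

$$\rho(x)=n^{-2k-6}(n\vee\lambda(x))^{-2},\qquad\rho_j=\rho(X_j),\qquad\rho_*=n^{-2k-8},\qquad W=n^{10/\gamma},$$

and let $B_j$ be the closed ball with centre $X_j$ and radius $\rho_j\le\rho_*$. Further, let

$$\Gamma_n=\langle\alpha_01\{\lambda>n\},\Pi\rangle+n\mu\{\lambda>n\}.$$

Replacing the level $n$ by a large fixed level and using the strong law and (1.1), we see that $\Gamma_n/n\to0$ a.s. For bounded $\lambda$ we have $\Gamma_n=0$ for large $n$.

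**Lemma 3.1 (General position)** *Eventually $k<M\le2n\mu(Q)$, all $j$ satisfy $\lambda(X_j)\ge n^{-3}$ and $B_j\subset Q$, and no hyperplane meets more than $k$ of the balls $B_j$.*

**Proof:** We use the Borel–Cantelli lemma. The bounds on $M$ are clear, and the expected number of points with $\lambda(X_j)<n^{-3}$ is at most $n^{-2}$.

For a hyperplane $P$, the inequality $d(x,P)\le(k+1)\rho(x)$ implies $\lambda(x)\le Cn^{-k-3}d(x,P)^{-1/2}$. Integration gives, uniformly in $P$,

$$\mu\{x;\ d(x,P)\le(k+1)\rho(x)\}\le Cn^{-k-3}. \tag{3.1}$$

Applied to the faces of $Q$, this shows that eventually all $B_j\subset Q$.

Any $k+1$ of the points are a.s. affinely independent. Suppose that an affine $t$ with $|\nabla t|=1$ satisfies $|t(X_j)|\le\rho_j$ at $k+1$ points. Let $d_j$ be the distance of $X_j$ from the hyperplane through the other $k$. The barycentric coordinates have gradients of length $1/d_j$, so expanding $t$ in them gives $1\le\sum\rho_j/d_j$. Hence $d_j\le(k+1)\rho_j$ for some $j$. By (3.1), the expected number of such tuples is $O(n^{k+1}n^{-k-3})=O(n^{-2})$. □

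For $v\in\mathbb R^k$ with $|v|\le1$ define

$$Z_j^\pm=X_j\pm W^{-2}\rho_jv,\qquad\Pi^v=\tfrac12\sum_j(\varepsilon_{Z_j^+}+\varepsilon_{Z_j^-}),\qquad L_n^v(\alpha)=\langle\alpha,\Pi^v\rangle-n\int e^\alpha .$$

**Lemma 3.2** *Eventually there is for every net $\alpha$ a vector $v=v(\alpha)$ such that*

$$L_n^v(\alpha)\le C(M\log n+\Gamma_n)\le n^2/2. \tag{3.2}$$

*If moreover $L_n^v(\alpha)>-n^2/2$, then, with $C_1=C_1(k,\psi)$,*

$$\int e^\alpha\le n,\qquad\alpha(Z_j^\pm)\le C_1\log(n\vee\lambda(X_j))\quad\text{for all }j. \tag{3.3}$$

**Proof:** Let $I=\int e^\alpha$. The integral of $\sum_{j,\pm}(W^{-2}\rho_j)^k\exp\alpha(Z_j^\pm)$ over $|v|\le1$ is at most $2MI$. So for some $v$,

$$\alpha(Z_j^\pm)\le\log I+C\log(n\vee\lambda(X_j))\quad\text{for all }j.$$

It follows that $L_n^v(\alpha)\le M\log I-nI+C(M\log n+\Gamma_n)$. Maximizing over $I$ gives (3.2). Eventually the right side is below $-n^2/2$ for all $I>n$, which gives (3.3). □

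Let $f=\psi\circ T$ be a unit and put $R_j=\|A\|\rho_j$, where $\|A\|$ is the operator norm. We call $j$ *active* for $f$ if

$$R_j\ge W(1+|T(X_j)|).$$

For inactive $j$ and every $v$, condition R1) gives

$$|T(Z_j^\pm)-T(X_j)|\le(1+|T(X_j)|)/W,\qquad|f(Z_j^\pm)-f(X_j)|\le Cn^{-10}. \tag{3.4}$$

The unit is *sharp* if exactly $k$ indices are active. In that case let $R=R_{j_0}\ge W$ be the smallest $R_j$ among the active indices.

**Lemma 3.3** *Eventually every unit has at most $k$ active indices. For a sharp unit, $|T(X_l)|\ge R/2$ for all inactive $l$, and*

$$|T(Z_{j_0}^\pm)|\le2R/W,\qquad g(R/4)\le Cn^{-10}g(2R/W). \tag{3.5}$$

**Proof:** We may assume $A\ne0$. Choose a unit vector $e$ with $|A^\top e|=\|A\|$ and put $t=e\cdot T$. The hyperplane $\{t=s\}$ meets $B_j$ if $|t(X_j)-s|\le R_j$. For active $j$ this holds whenever $|s|\le R_j/2$. Taking $s=0$, the first claim follows from Lemma 3.1.

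If the unit is sharp and $|T(X_l)|<R/2$ for an inactive $l$, then $s=t(X_l)$ gives a hyperplane meeting $k+1$ balls, which is impossible. Finally $|T(Z_{j_0}^\pm)|\le R/W+R/W^2$, and the last claim is R2) with $\theta=W/8$. □

We next discretize the units. Let $\delta=W^{-2}\rho_*$. Partition $Q$ into at most $n^C$ cubes of diameter at most $\delta$, and let $\bar x$ be the centre of the cube containing $x$. A *slab* is a set $\{x;\ d(x,P)\le\rho_*\}$, where $P$ is a hyperplane.

**Lemma 3.4** *For large $n$ there is a deterministic family $\mathcal D_n$ of at most $n^C$ pairs $(\tilde f,S)$, with $\tilde f$ constant on each cube and $S$ a slab, which has the following properties. In both, $x\in Q\setminus S$ and $z\in Q$ are arbitrary points with $|z-x|\le\delta$.*

*a) For every affine $t$ with $|\nabla t|=1$ there is a pair with $|t(z)|\ge\rho_*/2$ and $1\{t(z)>0\}=\tilde f(x)$.*

*b) For every unit $f$ there is a pair with $|f(z)-\tilde f(x)|\le Cn^{-10}$.*

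**Proof:** a) If $|t|\ge1$ on $Q$, a constant $\tilde f$ will do. Otherwise choose $\tilde t$ from a fixed set of $n^C$ affine functions with gradient of length one such that $|t-\tilde t|\le\rho_*/4$ on $Q$. Take $S=\{|\tilde t|\le\rho_*\}$ and $\tilde f(x)=1\{\tilde t(\bar x)>0\}$.

b) By R2), $g(W)\le Cn^{-10}$. If $\|A\|\ge2W/\rho_*$, apply a) to $e\cdot T/\|A\|$, with $e$ as above and $e=1$ for neural nets. Then $|T(z)|\ge W$. We use the same slab, with the same $\tilde f$ for neural nets and with $\tilde f=0$ for radial nets. If $|T|\ge W$ on $Q$, we use one of the constants $0$ and $1$.

In the remaining case $\|A\|<2W/\rho_*$ and $|b|\le CW/\rho_*$. Choose $\tilde T$ from a fixed set of $n^C$ affine maps with $|T-\tilde T|\le1/W$ on $Q$. Then $|T(z)-\tilde T(\bar x)|\le5/W$, and we take $\tilde f(x)=\psi(\tilde T(\bar x))$. □

We call a net $\alpha$ *$m$-simple* if there are pairs $(\tilde f_i,S_i)\in\mathcal D_n$, $1\le i\le m$, and real numbers $c_0,\ldots,c_m$ of any size such that

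$$\Big|\alpha(z)-c_0-\sum_{i=1}^mc_i\tilde f_i(x)\Big|\le n^{-5}$$

for all $x\in Q\setminus\bigcup S_i$ and $z\in Q$ with $|z-x|\le\delta$. By Lemma 3.4 b), a net with $m$ units and $\sum_{i\ge1}|c_i|\le n^4$ is $m$-simple.

The next proof uses the familiar union bound for square roots of likelihood ratios; cf. Barron and Cover (1991) and Wong and Shen (1995).

**Proposition 3.5** *Eventually, for all $m\ge0$, all $|v|\le1$ and all $m$-simple $\alpha$ satisfying (3.3),*

$$L_n^v(\alpha)\le L_n(\alpha_0)-nH^2(\alpha)+C\big((m+1)\log n+\Gamma_n\big).$$

**Proof:** Truncate $c_0+\sum c_i\tilde f_i$ to $[-n,n]$ and round it down to a multiple of $n^{-5}$. Call the result $u$, and put

$$G=\{n^{-3}\le\lambda\le n\}\setminus\bigcup_iS_i.$$

For fixed pairs $(\tilde f_i,S_i)$, the function $u$ is determined by which of $N\le n^C$ affine inequalities in $(c_0,\ldots,c_m)$ hold. These inequalities divide $\mathbb R^{m+1}$ into at most $(N+1)^{m+1}$ classes. So $(u,G)$ ranges over a deterministic set with at most $n^{C(m+1)}$ elements.

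For each such pair the Laplace functional of $\Pi$ gives

$$E\exp\tfrac12\langle(u-\alpha_0)1_G,\Pi\rangle=\exp\Big(n\int_G(e^{u/2}\sqrt\lambda-\lambda)\Big).$$

By Markov's inequality, outside an event of probability at most $\sum_{m\ge0}n^{-2(m+1)}$, all $m$ and all $(u,G)$ satisfy

$$\langle(u-\alpha_0)1_G,\Pi\rangle\le2n\int_G(e^{u/2}\sqrt\lambda-\lambda)+C(m+1)\log n. \tag{3.6}$$

Thus (3.6) holds eventually. On $G$ we have $e^{u/2}\le(1+n^{-5})e^{\alpha/2}+e^{-n/2}$. Since $\int e^\alpha\le n$, replacing $u$ by $\alpha$ on the right of (3.6) costs at most $1$.

If $X_j\in G$, then $\alpha(Z_j^\pm)\le C_1\log n$. The upper truncation therefore has no effect, and $\alpha(Z_j^\pm)\le u(X_j)+2n^{-5}$.

The other points are of two kinds. Those with $\lambda(X_j)>n$ contribute at most $C_1\Gamma_n$ to $\langle\alpha,\Pi^v\rangle-\langle\alpha_0,\Pi\rangle$. Those with $\lambda(X_j)\le n$ have $\rho_j=\rho_*$ and lie in one of the slabs. By Lemma 3.1 there are at most $km$ of them, and each contributes at most $(C_1+3)\log n$.

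Up to the stated remainder, $L_n^v(\alpha)-L_n(\alpha_0)$ is therefore at most

$$2n\int_G(e^{\alpha/2}\sqrt\lambda-\lambda)-n\int(e^\alpha-\lambda)\le-nH^2(\alpha)+2n\mu(G^c).$$

Finally, $n\mu(G^c)\le\Gamma_n+n^{-2}+Cmn^2\rho_*$. □

We return to radial nets. A term $c_if_i$ is called a *spike* if $c_i>0$ and $f_i$ is sharp. For $\alpha\in\mathcal F(\beta,K)$ fix a representation with $K$ terms and write $\alpha=\alpha'+\alpha''$. Here $\alpha''\ge0$ is the sum of the spikes, and $\alpha'$ consists of $c_0$ and the remaining $m$ terms.

**Theorem 3.6 (Uniform upper bound, radial nets)** *There is $C_*=C_*(k,h)$ such that eventually, for all $K$, all $\beta\ge C_*\log n$ and all $\alpha\in\mathcal F(\beta,K)$ with $L_n(\alpha)-kK\beta>-n^2/2$,*

$$L_n(\alpha)-kK\beta\le L_n(\alpha_0)-nH^2(\alpha)-\frac{m\beta}4+C(\log n+\Gamma_n).$$

**Proof:** Let $v=v(\alpha)$. For a spike $cf$, Lemma 3.3 gives $\langle f,\Pi\rangle\le k+Mg(R/4)$ and $\langle f,\Pi^v\rangle\ge g(2R/W)$. By (3.5),

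$$\langle cf,\Pi\rangle\le k\beta+n^{-8}\langle cf,\Pi^v\rangle .$$

For any other term we claim that

$$\langle cf,\Pi\rangle\le\langle cf,\Pi^v\rangle+(k-\tfrac13)\beta .$$

By (3.4), the inactive indices together contribute at most $\beta/6$ to $\langle cf,\Pi-\Pi^v\rangle$. If $c>0$, there are at most $k-1$ active indices, and each contributes at most $\beta$. If $c\le0$, we use that $|T|$ is convex, so that $\min_\pm f(Z_j^\pm)\le f(X_j)$. Each of the at most $k$ active indices then contributes at most $\beta/2$. As $k/2\le k-\frac12$, the claim follows.

Summing over the terms, we obtain for every $\beta>0$ and every $\alpha\in\mathcal F(\beta,K)$

$$L_n(\alpha)-kK\beta\le L_n^v(\alpha)-\frac{m\beta}3-(1-n^{-8})\langle\alpha'',\Pi^v\rangle . \tag{3.7}$$

Under the assumption of the theorem, Lemma 3.2 now shows that $\alpha$ satisfies (3.3), that $m\beta\le3n^2$, and that $\langle\alpha'',\Pi^v\rangle\le2n^2$. In particular $\alpha'$ is $m$-simple, and it satisfies (3.3) because $\alpha'\le\alpha$. Moreover, (3.7) becomes

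$$L_n(\alpha)-kK\beta\le L_n^v(\alpha')-n\int(e^\alpha-e^{\alpha'})-\frac{m\beta}3+1. \tag{3.8}$$

Apply Proposition 3.5 to $\alpha'$, and note that $\alpha'\le\alpha$ implies

$$H^2(\alpha)\le H^2(\alpha')+\int(e^\alpha-e^{\alpha'}).$$

For large $C_*$ the term $Cm\log n$ is at most $m\beta/12$, and the theorem follows. □

**Proof of Theorem 2.1 a), b) and Theorem 2.2:** Lemma 2.4 with $u=0$ gives

$$L_n(\widehat\alpha_n)-kK_n\beta_n\ge-n-1, \tag{3.9}$$

so Theorem 3.6 applies to $\widehat\alpha_n$ whenever $\beta_n\ge C_*\log n$. Together with Lemma 2.4 it shows that eventually, for all $r\le K_n$ and $u\in\mathcal F(\beta_n,r)$,

$$nH^2(\widehat\alpha_n)+\frac{m\beta_n}4\le L_n(\alpha_0)-L_n(u)+kr\beta_n+C(\log n+\Gamma_n). \tag{3.10}$$

For a), fix a net $u$. By the strong law, the right side divided by $n$ tends a.s. to $D(u)$. Lemma 2.3 gives $H^2(\widehat\alpha_n)\to0$ a.s.

For Theorem 2.2, let $u=u_n$ be deterministic and put $Y=L_n(\alpha_0)-L_n(u)$. Then $EY=nD(u)$ and $EY^-\le Ee^{-Y}\le1$. Hence $EY^+\le nD(u)+1$, and the assertion follows from (3.10) by Markov's inequality.

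For b), pass to a subsequence with $\beta_n\ge cn$, where $c>0$. Choose a nonconstant continuous $\lambda$ with $\mu(Q)=1$ and $D(0)<c/8$. Then (3.10) with $u=0$ and $r=0$ forces $m=0$ eventually. So $\alpha'$ is a constant $c_0$, and (3.8) and (3.9) give

$$\int(e^{\widehat\alpha_n}-e^{c_0})+\Big(e^{c_0}-1-\frac Mnc_0\Big)\le\frac2n .$$

The integrand is nonnegative and $M/n\to1$. It follows first that $c_0\to0$ and then that $e^{\widehat\alpha_n}\to1\ne\lambda$ in $L^1$ along the subsequence. □

## 4 Inconsistency for small coefficient bounds

Let $\lambda\equiv1$, $k\ge2$ and $\int_0^\infty h(t)\,dt<\infty$. We show that any accurate estimate can gain a multiple of $\log n$ from one further unit. For small $\beta_n$ this is more than a spike earns.

**Lemma 4.1** *There are $c,\eta>0$, depending only on $k$ and $h$, such that for large $n$ the following holds with probability at least $3/4$. For every net $\alpha$ with $\int|e^\alpha-1|\le\eta$ there is a unit $f$ with*

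$$L_n(\alpha-f)\ge L_n(\alpha)+c\log n.$$

**Proof:** We use the second moment method. Let $\ell=\theta\log n$, with $\theta>0$ chosen below. Let $\nu$ be the uniform distribution of $y=(s,b)$ on $[0,\frac14]\times[\frac14,\frac12]$, and put

$$f_y(x)=h\big(n|x_1-sx_2-b|/\ell\big),\qquad q_y=1-e^{-f_y},\qquad\Lambda_y=\exp\big(L_n(-f_y)-L_n(0)\big).$$

Then $E\Lambda_y=1$ and $E\Lambda_y\Lambda_{y'}=\exp(n\int q_yq_{y'})$. Since $q_y\le f_y$, a linear change of variables gives

$$n\int q_yq_{y'}\le C\min\Big(\ell,\frac{\ell^2}{n|s-s'|}\Big).$$

Fix $\theta$ so small that $e^{C\ell}\le n^{1/4}$. Then $E\Lambda_y\Lambda_{y'}\le\chi(s,s')$, where $\chi=1+o(1)$ for $|s-s'|\ge n^{-1/2}$ and $\chi=n^{1/4}$ otherwise. The average of $\chi$ is $1+o(1)$. Hence $\int\Lambda_y\,d\nu\to1$ in probability. For fixed $x$ and $s$, the average of $nq_y(x)$ over $b$ is at most $C\ell$. Therefore

$$\zeta(x)=n\int\Lambda_yq_y(x)\,d\nu(y)\quad\text{satisfies}\quad E\zeta(x)^2\le C\ell^2 .$$

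Under $\Lambda_y\,dP$, the process $\Pi$ is Poisson with intensity $ne^{-f_y}$. Uniformly in $y$, the variable $\log\Lambda_y$ then has variance at most $C\ell$ and mean

$$n\int\big(1-e^{-f_y}-f_ye^{-f_y}\big)=(a+o(1))\ell,\qquad a=a(h)>0.$$

Let $U=\{y;\ \log\Lambda_y\ge a\ell/2\}$. Chebyshev's inequality gives $E\int_{U^c}\Lambda_y\,d\nu\to0$. So for large $n$, with probability at least $3/4$,

$$\int_U\Lambda_y\,d\nu\ge\tfrac12,\qquad\|\zeta\|_2\le C\ell .$$

Given $\alpha$, put $\xi=(1-e^\alpha)^+$, so that $\|\xi\|_2^2\le\eta$. Then $\int\xi\zeta\le C\ell\sqrt\eta$. For small $\eta$, some $y\in U$ therefore satisfies $n\int\xi q_y\le a\ell/4$. For this $y$,

$$L_n(\alpha-f_y)-L_n(\alpha)=\log\Lambda_y+n\int(e^\alpha-1)q_y\ge a\ell/4. \qquad\square$$

**Proof of Theorem 2.1 c):** Put $c_*=c/(2k)$, consider those $n$ with $1\le\beta_n\le c_*\log n$, and let

$$V_n(K)=\sup_{\mathcal F(\beta_n,K)}L_n-kK\beta_n .$$

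By Lemma 2.4, (3.7) and (3.2), there are events $E_n$ with $P(E_n)\to1$ on which $V_n$ is nondecreasing and takes its values in $[-n,Cn\log n]$. On $E_n$, at most $C_2n$ integers $K$ satisfy

$$V_n(K+1)\ge V_n(K)+\tfrac c3\log n, \tag{4.1}$$

where $C_2$ is an integer constant. Among the $4C_2n$ integers following $n$ there is thus a deterministic $K_n$ for which $E_n$ and (4.1) occur together with probability at most $1/4$.

On the event of Lemma 4.1, the inequality $\int|e^{\widehat\alpha_n}-1|\le\eta$ implies

$$V_n(K_n+1)\ge V_n(K_n)-1+c\log n-k\beta_n,$$

and hence (4.1). Therefore $P(\int|e^{\widehat\alpha_n}-1|\le\eta)\le\frac12+o(1)$ along these $n$. For the other $n$ put $K_n=n$. □

## 5 Neural nets with arbitrarily large coefficients

For neural nets a spike earns $k\beta/2$ per unit. The same units can also fit the intensity, so that the obstruction in Theorem 2.1 b) disappears.

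**Theorem 5.1 (Strong consistency for every coefficient bound)** *Consider neural nets with $K_n$ even, and let $\beta_n\to\infty$ be arbitrary.*

*a) If $K_n\log n=o(n)$, then every ML-estimator is universally strongly consistent.*

*b) There is a sequence $K_n=O(n\log n)$ for which every ML-estimator is inconsistent at $\lambda\equiv1$. For $k=1$ this inconsistency holds whenever $\limsup K_n/n>0$.*

**Proof of a):** *Step 1: comparison with the shifted sample.* Let $\alpha=c_0+\sum c_if_i\in\mathcal F(\beta,K)$ and $v=v(\alpha)$. For a unit $f=\sigma\circ T$ put

$$J(f)=\sum_j|f(Z_j^+)-f(Z_j^-)|.$$

If $A\neq0$, then by Lemma 3.1 the intervals with endpoints $T(Z_j^\pm)$ cover no real number more than $k$ times. Integration with respect to $d\sigma$ gives $J(f)\le k$. As $f(X_j)$ lies between the two values $f(Z_j^\pm)$, we have $|\langle f,\Pi-\Pi^v\rangle|\le J(f)/2$. Hence

$$L_n(\alpha)-\tfrac k2K\beta\le L_n^v(\alpha)-\frac\beta2\sum_{i=1}^K\big(k-J(f_i)\big). \tag{5.1}$$

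*Step 2: the upper bound.* Let $1\le K\le n$ and suppose that the left side of (5.1) exceeds $-n^2/2$. By Lemma 3.2, $\alpha$ satisfies (3.3), and $\beta(k-J(f_i))\le2n^2$ for all $i$. We claim that $\alpha$ is $K$-simple. For $\beta\le n^3$ this follows from Lemma 3.4 b).

Let $\beta>n^3$. Then $J(f_i)\ge k-2/n$, so by (3.4) every $f_i$ is sharp. The index $j_0$ contributes at most $1-g(2R/W)$ to $J(f_i)$. For inactive $l$, Lemma 3.3 and (3.4) show that the two values $T(Z_l^\pm)$ have the same sign and modulus at least $R/4$. Using (3.5), we get

$$k-J(f_i)\ge g(2R/W)-Mg(R/4)\ge\tfrac12g(2R/W),$$

and therefore $\beta g(R/4)\le Cn^{-8}$. Apply Lemma 3.4 a) to $T/\|A\|$. For the points $x,z$ considered there, $|T(z)|\ge\|A\|\rho_*/2\ge R/2$, and so

$$|c_i|\,|f_i(z)-\tilde f_i(x)|\le Cn^{-8}.$$

Summing over $i$ proves the claim. Proposition 3.5 now yields, uniformly in $\beta$,

$$L_n(\alpha)-\tfrac k2K\beta\le L_n(\alpha_0)-nH^2(\alpha)+C(K\log n+\Gamma_n). \tag{5.2}$$

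*Step 3: the lower bound.* Call $u=c_0+\sum_{i=1}^rc_i1\{t_i>0\}$ *anchored* if, for each $i\ge1$, we have $c_i\ge0$ and $\{t_i=0\}$ is a hyperplane through $k$ observed points. As $N\to\infty$, the units $\sigma(Nt+\sqrt N)$ and $\sigma(Nt-\sqrt N)$ converge to $1\{t\ge0\}$ and $1\{t>0\}$. Moreover,

$$\beta1\{t\ge0\}-(\beta-c)1\{t>0\}=c1\{t>0\}+\beta1\{t=0\}.$$

Use one such pair for each term of $u$, and $K/2-r$ further pairs with $c=0$. For even $K\ge2r$ and $\beta\ge\max_i|c_i|$ this gives

$$\sup_{\mathcal F(\beta,K)}L_n\ge L_n(u)+\tfrac k2K\beta . \tag{5.3}$$

*Step 4: approximation by anchored nets.* Let $\eta>0$. By Lemma 2.3 there is a threshold net $u$ with $D(u)<\eta$. Passing to complementary half-spaces, we may assume $c_i\ge0$ for $i\ge1$. Consider a term $c1\{a\cdot x>b\}$ with $a\neq0$. If the half-space is $\mu$-null, deleting the term does not increase $D$.

Otherwise let $b'$ be the infimum of those $s>b$ for which $\{a\cdot x=s\}$ contains $k$ affinely independent points of $\operatorname{supp}\mu$. By Fubini's theorem such $s$ exist and $\mu\{b<a\cdot x\le b'\}=0$. Replacing $b$ by $b'$ leaves $\int u\lambda$ unchanged and does not increase $\int e^u$. After a further small shift, each hyperplane contains $k$ affinely independent points of $\operatorname{supp}\mu$.

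The points of $\Phi_1,\Phi_2,\ldots$ are a.s. dense in $\operatorname{supp}\mu$. A last small perturbation thus gives a random net $u$, not depending on $n$, which satisfies $D(u)<\eta$ and is anchored for all large $n$. By the Glivenko–Cantelli theorem for half-spaces, $(L_n(\alpha_0)-L_n(u))/n\to D(u)$ a.s.

By (5.3), Step 2 applies to $\widehat\alpha_n$. Combining (5.2) and (5.3), we obtain $\limsup H^2(\widehat\alpha_n)\le\eta$ a.s. This proves a). □

**Proof of b):** Let $\lambda\equiv1$, and for even $K$ put $V_n(K)=\sup_{\mathcal F(\beta_n,K)}L_n-kK\beta_n/2$. By Step 3, (5.1) and (3.2), eventually $V_n$ is nondecreasing with values in $[-n,Cn\log n]$.

Divide $Q$ into the strips $Q_s=\{(s-1)/n<x_1<s/n\}$. Call $Q_s$ *good* if there are two functions $t_i=x_1-\varphi_i(x_2,\ldots,x_k)$, with $\varphi_i$ affine, such that

- $(s-1)/n<\varphi_1<\varphi_2<s/n$ on $[0,1]^{k-1}$;
- each hyperplane $\{t_i=0\}$ contains $k$ observed points;
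- at least four observed points lie strictly between the hyperplanes.

Stretching $x_1$ by the factor $n$ shows that the strips are good independently, with a probability $p>0$ that does not depend on $n$. So eventually at least $pn/2$ of them are good. For a good strip put

$$w_s=\beta_n1\{t_1\ge0\}-(\beta_n-1)1\{t_1>0\}+(\beta_n-1)1\{t_2\ge0\}-\beta_n1\{t_2>0\}.$$

This function equals $\beta_n$ on the two hyperplanes, $1$ between them and $0$ elsewhere in $Q$. Hence, for every bounded $\alpha$,

$$L_n(\alpha+w_s)\ge L_n(\alpha)+2k\beta_n+4-(e-1)\,n\int_{Q_s}e^\alpha . \tag{5.4}$$

If an ML-estimator with $K$ units has $L^1$-error at most $p/20$, then some good strip satisfies $n\int_{Q_s}e^{\widehat\alpha_n}\le1.1$. Then (5.4) gives $V_n(K+4)\ge V_n(K)+1$, which can hold for only $O(n\log n)$ multiples $K$ of $4$. Averaging over $K>n$ as in Section 4 proves the first assertion.

Now let $k=1$ and $K_n\ge cn$ along a subsequence. Starting from $\alpha=0$ and applying (5.4) to $\min(\lfloor K_n/4\rfloor,\lfloor pn/2\rfloor)$ good strips, we find $c'>0$ such that eventually

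$$V_n(K_n)\ge-n+c'n. \tag{5.5}$$

Let $2r_j$ be the distance from $X_j$ to the nearest other observed point or endpoint of $Q$. The intervals $I_j=(X_j-r_j,X_j+r_j)$ are disjoint, so the argument for (5.1) applies to the points $X_j\pm r_jv$ with $0<v<1$. Average over $v$, and use $\alpha\le3|e^\alpha-1|^{1/3}$ and Hölder's inequality. With $\eta=\int|e^\alpha-1|$, every $\alpha\in\mathcal F(\beta_n,K_n)$ satisfies

$$L_n(\alpha)-\tfrac12K_n\beta_n\le\sum_j\frac1{2r_j}\int_{I_j}\alpha-n\int e^\alpha\le3\eta^{1/3}\Big(\sum_j(2r_j)^{-1/2}\Big)^{2/3}-n+n\eta .$$

The spacings of a Poisson process of rate $n$ satisfy $E\sum_jr_j^{-1/2}=O(n^{3/2})$. The right side is therefore $-n+n\eta+O_P(n)\eta^{1/3}$. By (5.5), the $L^1$-error of $\widehat\alpha_n$ cannot tend to $0$ in probability. □

**Remark 5.2** *a) The proofs of Theorems 2.1 a) and 5.1 a) allow a tolerance $o(n)$ in place of $1$ in (1.2). Theorem 5.1 a) also holds for $\sigma=1_{[0,\infty)}$. Indeed, (5.3) is unchanged, and (5.2) passes to bounded pointwise limits of logistic nets.*

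*b) Döhler and Rüschendorf use the loss $\int|\widehat\alpha_n-\alpha_0|\lambda$, which is infinite unless $\int\lambda\log^+\lambda<\infty$. Convergence of the intensities in $L^1$ implies*

$$\int|\widehat\alpha_n\vee s-\alpha_0\vee s|\,\lambda\to0\quad\text{for every }s\in\mathbb R.$$

*The positive part of the weighted difference is at most $|e^{\widehat\alpha_n}-\lambda|$, and the negative part is dominated by $\lambda(\alpha_0-s)^+$. We make no claim about their loss without this lower truncation.*

*c) We have not determined the best constant in the condition $\beta_n\ge C_*\log n$, nor whether this condition is needed for $k=1$. For neural nets a logarithmic gap remains between parts a) and b) of Theorem 5.1, and odd $K_n$ are not covered.*
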